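\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Guarantees for Online\\
Energy Sharing Between EV Charging Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electric vehicle (EV) charging stations that own batteries and share energy can be operated without forecasts by Lyapunov optimization. Yan and Chen stated two guarantees for such a controller: the batteries stay within their limits, and the long-run cost exceeds the offline optimum by at most $A/V$, where $V$ is the weight on cost and $A$ is explicit. This paper gives short, self-contained proofs. We obtain the optimality gap, with the same constant, by running the offline benchmark on an independent copy of the system states. No relaxed problem, stationary randomized policy, or convexity argument is needed. The battery limits follow from two one-slot comparisons. We also show that the range of $V$ originally stated for these limits can be too large, and we prove them on the exact range when prices are nonnegative.
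\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ith} rooftop photovoltaic (PV) generation and a battery, an EV charging station may be short of energy in one time slot and have a surplus in the next. Storing and sharing energy lowers its cost, but the decisions must be made before future prices and demands are known. Yan and Chen~\cite{yan} proposed a controller that solves one small problem per slot. Their main theoretical result has two parts: a battery feasibility guarantee (their Proposition~1) and a bound on the gap to the offline optimum (their Proposition~2).

Guarantees of this kind have been studied widely within the drift-plus-penalty framework~\cite{neelybook}. They were obtained for data centers in~\cite{urg}, for demand response in~\cite{hwr}, and for general storage models in~\cite{qin}. The model closest to that of~\cite{yan}, with two-way trading and sheddable loads, was treated in~\cite{sun}. Other storage controllers have been developed recently in~\cite{asgari,stars}.

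The difficult step in the gap bound is to compare the controller with a benchmark whose decisions are correlated with the controller's queues. In~\cite{yan}, the optimal decisions are treated as independent and identically distributed (i.i.d.) and independent of the queues. However, this does not follow from i.i.d.\ states, since both the decisions and the queues depend on past states. The usual rigorous route relaxes the battery constraint to a time average and then invokes an existence theorem for optimal stationary randomized policies~\cite[Theorem~4.5]{neelybook}; see, e.g.,~\cite[Lemma~2]{wang}. The streamlined account in~\cite[Section~II]{neelysimple} forms the convex set of achievable expectations, optimizes over its closure, cites~\cite{neelybook} to identify the optimum, and approaches it by randomized policies. For online allocation, Balseiro, Lu, and Mirrokni~\cite{blm} use weak duality instead, together with a stopping time and a mirror descent bound. Their resources cannot be replenished, so their theorem does not cover a battery.

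This paper makes three contributions:
\begin{enumerate}
\item We replace the difficult step by one inequality, \eqref{eq:key}. The benchmark is run on an independent copy of the states, and one online slot is compared with every slot of that run. The inequality is a probabilistic form of the weak duality step in~\cite{blm}, and independent copies are a classical device~\cite{vc}. The rest is the standard telescoping of squared queues~\cite{neelybook}, which we write out.
\item We prove feasibility by cancelling a charge or a discharge, a type of comparison familiar from~\cite{urg,hn}. It needs no derivatives, no explicit optimal solution, and no assumption that charging and discharging exclude each other.
\item We show that the feasibility statement of~\cite{yan} needs a correction. The admissible range of $V$ depends on the lowest sale price, as it does in~\cite{sun}, and not on the lowest purchase price.
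\end{enumerate}
None of the cited results is used in the proofs.

\section{Mathematical Formulation}
\subsection{System Overview}
We use the model of~\cite{yan} in lighter notation. Finitely many stations $i$ operate in slots $t=1,2,\dots$. The state $s(t)$ lists the PV outputs $v_i(t)$, the demand limits $l_i^{\min}(t)<l_i^{\max}(t)$, and the grid's sale and purchase prices, which satisfy
\[
c^s_{\min}\le c^s(t)<c^b(t),\qquad c^b_{\min}\le c^b(t)\le c^b_{\max},
\]
with $c^b_{\max}\ge0$. We omit $t$ when only one slot is involved.

\subsection{Modelling of Charging Station}
\subsubsection{Energy Flows}
Station $i$ buys $g_i^b\ge0$ from the grid and sells $g_i^s\ge0$ to it. It receives $e_{ij}=-e_{ji}$ from station $j$, where $e_{ij}$ lies in a fixed compact interval containing $0$. It charges $p_i^c\in[0,p_i^{c,\max}]$, discharges $p_i^d\in[0,p_i^{d,\max}]$, and serves a demand $l_i\in[l_i^{\min},l_i^{\max}]$, subject to
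\begin{equation}\label{eq:bal}
l_i=g_i^b-g_i^s+\sum_{j\ne i}e_{ij}+v_i+p_i^d-p_i^c .
\end{equation}
Let $\mathcal U(s)$ be the set of joint decisions that meet these one-slot constraints in state $s$.

\subsubsection{Battery Energy Storage}
With efficiencies $\eta_c,\eta_d\in(0,1]$, the battery level follows
\begin{equation}\label{eq:dyn}
E_i(t+1)=E_i(t)+p_i(t),\qquad p_i=\eta_cp_i^c-p_i^d/\eta_d .
\end{equation}
Thus $-d_i\le p_i\le a_i$, where $a_i=\eta_cp_i^{c,\max}>0$ and $d_i=p_i^{d,\max}/\eta_d>0$. The level is required to satisfy
\begin{equation}\label{eq:range}
E_i^{\min}\le E_i(t)\le E_i^{\max},
\end{equation}
and the given initial level $E_i(1)$ does so. Assumption A1 of~\cite{yan} is $2\max\{a_i,d_i\}\le E_i^{\max}-E_i^{\min}$. We assume only its consequence
\[
R_i:=E_i^{\max}-E_i^{\min}-a_i-d_i\ge0 .
\]

\subsubsection{EV Charging Demand}
The shedding ratio is $r_i=(l_i^{\max}-l_i)/(l_i^{\max}-l_i^{\min})\in[0,1]$. For given $\beta_i>0$, it is limited by
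\begin{equation}\label{eq:shed}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[r_i(t)]\le\beta_i .
\end{equation}

\subsection{Offline Optimization}
Payments for shared energy cancel in the sum over stations. With degradation and discomfort coefficients $\gamma_i,\alpha_i\ge0$, the cost of a slot is therefore
\[
C=\sum_i\big[c^bg_i^b-c^sg_i^s+\gamma_i(p_i^c+p_i^d)+\alpha_i(l_i^{\max}-l_i)^2\big].
\]
The offline problem is
\begin{align*}
\mathbf{P1}:\quad C^*=\inf\ &\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E[C(t)]\\
\text{s.t. }\ &u(t)\in\mathcal U(s(t)),\ \eqref{eq:dyn},\ \eqref{eq:range},\ \eqref{eq:shed}.
\end{align*}
A schedule $u(1),u(2),\dots$ may be randomized and may use the entire state sequence, including the future. Slot costs are taken to be integrable throughout, as the formulation presupposes. We do not assume that the limits exist or that the infimum is attained.

\section{Online Algorithm}
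\subsection{Lyapunov Optimization Based Method}
Fix weights $V,w\ge0$ and shifts $\theta_i$. The controller of~\cite{yan} keeps the queues $\Theta(t)=(B_i(t),H_i(t))_i$ given by
\begin{align*}
B_i(t)&=E_i(t)-\theta_i,\\
H_i(t+1)&=\max\{H_i(t)-\beta_i,0\}+r_i(t),
\end{align*}
with fixed $H_i(1)\ge0$. In slot $t$ it applies a minimizer, for $(\Theta,s)=(\Theta(t),s(t))$, of the problem called $\mathbf{P3}$ in~\cite{yan}:
\begin{equation}\label{eq:P3}
m(\Theta,s)=\min_{u\in\mathcal U(s)}\Big\{VC+\sum_i\big[B_ip_i+wH_i(r_i-\beta_i)\big]\Big\}.
\end{equation}
We have kept the terms $-wH_i\beta_i$, which do not affect the minimizers. Ties may be broken by any measurable rule that does not look ahead.

Since $c^s<c^b$, nothing is lost by letting each station just buy its deficit or sell its surplus. The remaining variables $(p^c,p^d,r,e)$ range over a fixed compact set. Hence the minimum exists and $m$ is continuous.

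\subsection{Feasibility Guarantee and Performance Analysis}
Problem $\mathbf{P3}$ does not contain the battery limits. The first proposition shows that the shifts chosen in~\cite{yan} enforce them nonetheless.

\begin{proposition}\label{prop:feas}
Let
\begin{gather}
\theta_i=E_i^{\min}+d_i+\frac{V}{\eta_c}(c^b_{\max}+\gamma_i),\label{eq:theta}\\
0\le V\le\overline V:=\min_i\frac{\eta_cR_i}{c^b_{\max}-c^s_{\min}}.\label{eq:V}
\end{gather}
Then the online decisions satisfy \eqref{eq:range} in every slot, for every state sequence and every choice of minimizers.
\end{proposition}

Appendix~\ref{app:feas} contains the proof, and Section~\ref{sec:range} compares \eqref{eq:V} with the range stated in~\cite{yan}. The second proposition bounds the cost of operating online.

\begin{proposition}\label{prop:gap}
Suppose that the states $s(t)$ are i.i.d., and let
\[
A=\frac12\sum_i\big[\max\{a_i^2,d_i^2\}+w(1+\beta_i^2)\big].
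\]
For every $V>0$ and all shifts $\theta_i$, the online costs satisfy
\[
\widehat C:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[C(t)]\le C^*+\frac AV .
\]
\end{proposition}

Appendix~\ref{app:gap} contains the proof. This is Proposition~2 of~\cite{yan} with the same constant. There the i.i.d.\ hypothesis is stated within the proof, and Section~\ref{sec:iid} shows that it cannot be dropped.

\section{Examples and Discussion}
This section confirms that nothing true has been given up in the two statements. It is not needed for their proofs.

\subsection{Exact Range of the Weight}\label{sec:range}
Suppose that $c^s_{\min}\ge0$, that $\theta_i$ is given by \eqref{eq:theta}, and that $V>\overline V$. Let $i$ attain the minimum in \eqref{eq:V}. Take a state with $c^s=c^s_{\min}$ and with $v_i$ so large that station $i$ has a surplus whatever else is decided. An optimal decision then has $g_i^b=0$. After $g_i^s$ is eliminated by \eqref{eq:bal}, the coefficients of $p_i^c$ and $p_i^d$ in \eqref{eq:P3} are
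\[
\kappa_c=\eta_cB_i+V(\gamma_i+c^s),\quad
\kappa_d=-B_i/\eta_d+V(\gamma_i-c^s).
\]
They satisfy $\kappa_c/\eta_c+\eta_d\kappa_d\ge0$. So if $\kappa_c<0$, then $\kappa_d>0$ and the level rises by exactly $a_i$. By \eqref{eq:theta}, $\kappa_c<0$ is equivalent to
\[
E_i<E_i^{\min}+d_i+V(c^b_{\max}-c^s_{\min})/\eta_c .
\]
The right side exceeds $E_i^{\max}-a_i$ because $V>\overline V$. A battery that starts slightly above $E_i^{\max}-a_i$ therefore overflows. Thus, for nonnegative prices, Proposition~\ref{prop:feas} covers every $V\ge0$ for which its conclusion is true.

In~\cite{yan}, feasibility is asserted for all $V$ up to
\[
V_{\max}=\min_i\frac{R_i}{c^b_{\max}/\eta_c-\eta_dc^b_{\min}+\gamma_i(\eta_d+1/\eta_c)} .
\]
When $V_{\max}\le\overline V$, Proposition~\ref{prop:feas} contains that assertion. Otherwise the argument above refutes it. The discrepancy arises in Case~3 of the original proof, which values discharged energy at the purchase price even when the station is selling.

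For example, take one station with $\eta_c=\eta_d=a=d=1$, $\gamma=0$, battery range $[0,4]$, $c^s=1$, and $c^b\in[2,3]$. Assumption A1 holds, $\overline V=1$, and $V_{\max}=2$. At $V=2$ we have $\theta=7$ and $\kappa_c=E-5$, so ample PV output drives a full battery from $4$ to $5$.

\subsection{Role of the I.I.D.\ Hypothesis}\label{sec:iid}
Take one station with $\eta_c=\eta_d=a=d=w=\beta=1$, $\gamma=c^s=0$, no PV, demand limits $1$ and $2$, battery range $[0,100]$, and $E(1)=1$. Let $c^b$ alternate between $1$ and $2$ in blocks of $100$ slots. Choose $V=6$, which is below both $\overline V$ and $V_{\max}$. Then $\theta=13$ and $A/V=1/4$.

The station never has a surplus, so the battery enters \eqref{eq:P3} through $(E-13+6c^b)p$. If it idles on ties, it cycles between levels $1$ and $7$ and saves $6$ per period. An offline schedule that serves the same demand can cycle between $1$ and $100$ and save $99$. Constraint \eqref{eq:shed} holds automatically since $\beta=1$. Hence $\widehat C-C^*\ge93/200>A/V$.

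\section{Conclusion}
This paper has derived the guarantees for the controller of~\cite{yan} directly from the optimality of its one-slot decisions. The findings are as follows:

(1) The gap $A/V$ follows from a comparison with an independent run of any feasible schedule, even one that knows the future.

(2) The battery limits follow from cancelling a charge or a discharge. They hold for $V\le\overline V$, and this range is exact for nonnegative prices.

\appendices
\section{Proof of Proposition~\ref{prop:feas}}\label{app:feas}
Fix a slot, a minimizer of \eqref{eq:P3}, and a station $i$.

If $p_i^c>0$, cancel the charge and sell that energy. This keeps the decision in $\mathcal U(s)$ and changes the objective by $-p_i^c[\eta_cB_i+V(c^s+\gamma_i)]$, which must be nonnegative. By \eqref{eq:theta} and \eqref{eq:V},
\[
E_i=\theta_i+B_i\le\theta_i-V(c^s_{\min}+\gamma_i)/\eta_c\le E_i^{\max}-a_i .
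\]

If $p_i^d>0$, cancel the discharge and buy that energy. The objective changes by $p_i^d[B_i/\eta_d+V(c^b-\gamma_i)]$, which is again nonnegative. By \eqref{eq:theta} and $\eta_d\le1/\eta_c$,
\[
E_i=\theta_i+B_i\ge\theta_i-V\eta_dc^b_{\max}\ge E_i^{\min}+d_i .
\]

The level can rise only if $p_i^c>0$, and then by at most $a_i$. It can fall only if $p_i^d>0$, and then by at most $d_i$. So \eqref{eq:range} passes from each slot to the next. \hfill$\square$

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
Take any feasible schedule of $\mathbf{P1}$ and mark its quantities with primes. Its feasibility and expected costs depend only on the joint law of its own states and decisions. We may therefore run it on a copy $s'$ of the state sequence, independently of the whole online run.

Fix $t$. The vector $\Theta(t)$ is bounded and is determined before slot $t$, so it is independent of $s(t)$. Hence $(\Theta(t),s(t))$ has the same law as $(\Theta(t),s'(\tau))$ for \emph{every} $\tau$. Since $u'(\tau)\in\mathcal U(s'(\tau))$ is a candidate in \eqref{eq:P3} and the two runs are independent,
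\begin{align}
\E[m(\Theta(t),s(t))]&=\E[m(\Theta(t),s'(\tau))]\nonumber\\
&\le V\E[C'(\tau)]+\sum_i\E[B_i(t)]\,\E[p_i'(\tau)]\nonumber\\
&\quad+w\sum_i\E[H_i(t)]\,\E[r_i'(\tau)-\beta_i].\label{eq:key}
\end{align}
Average over $\tau=1,\dots,N$ and let $N\to\infty$, with $t$ still fixed. The battery term tends to $0$, because $\sum_{\tau\le N}p_i'(\tau)=E_i'(N+1)-E_i'(1)$ is bounded by \eqref{eq:range}. The shedding term has upper limit at most $0$, by \eqref{eq:shed} and $H_i(t)\ge0$. Taking the lower limit in $N$ and then the infimum over schedules gives
\begin{equation}\label{eq:m}
\E[m(\Theta(t),s(t))]\le VC^* .
\end{equation}

Next, square the queue updates. With the right sides evaluated at $t$, and using $0\le r_i\le1$,
\begin{align*}
B_i(t+1)^2&\le B_i^2+2B_ip_i+\max\{a_i^2,d_i^2\},\\
H_i(t+1)^2&\le(H_i-\beta_i)^2+2H_ir_i+1 .
\end{align*}
The online decision attains the minimum in \eqref{eq:P3}, so $L(t)=\frac12\sum_i[B_i(t)^2+wH_i(t)^2]$ satisfies
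\[
L(t+1)-L(t)+VC(t)\le A+m(\Theta(t),s(t)).
\]
Take expectations, apply \eqref{eq:m}, and sum over $t\le T$. Since $L(T+1)\ge0$,
\[
\frac1T\sum_{t=1}^T\E[C(t)]\le C^*+\frac AV+\frac{L(1)}{VT}.
\]
Letting $T\to\infty$ proves the proposition. \hfill$\square$

\end{document}
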